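# Which Integer Inequalities Make Emptiness of Alternating Data Automata Decidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alternating data automata read words that carry data, and their rules relate each valuation to the previous one. Iosif and Xu gave emptiness semi-algorithms that find an accepted word if there is one, but may diverge otherwise. In this paper we determine how far this guarantee can be strengthened over the integers by restricting the inequalities in the rules. We allow order comparisons, comparisons with constants and residue tests freely, together with unnegated instances of a set $\Gamma$ of linear inequalities. We prove that emptiness is decidable if and only if $\Gamma$ belongs to one of three explicit families, and that a single variant of IMPACT terminates for all such $\Gamma$. One family extends gap-order constraints with all inequalities $y\ge\lambda x+c$ for rational $0<\lambda<1$, and all inequalities $\sum a_ix_i\le c$ with positive coefficients. The main step shows that empty automata in these families have Presburger inductive invariants.

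## I. Introduction

Many verification problems ask whether an automaton over an infinite alphabet accepts some word. The alternating data automata (ADA) of Iosif and Xu [1] express such problems concisely, but their emptiness problem is undecidable. The main theorems of [1] therefore give a one-sided guarantee. Two procedures, based on lazy predicate abstraction and on IMPACT [3], return an accepted word whenever one exists, and never report emptiness wrongly. Neither is guaranteed to stop on an empty automaton, which is the case of a correct system.

In this paper we add a termination guarantee for linear integer arithmetic, the theory used in the experiments of [1]. We also show that no algorithm has a better guarantee in terms of the inequalities that may occur in the rules.

Fix a set $\Gamma$ of linear inequalities. The rules may use these without negation, in addition to order comparisons, comparisons with constants and residue tests. The control structure and the number of variables are unrestricted. Our main result, Theorem 3, says that the following are equivalent:

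- $\Gamma$ is *tame*, a syntactic condition given in Section II;
- every empty automaton over $\Gamma$ has a Presburger inductive invariant;
- a fixed variant of IMPACT terminates on every automaton over $\Gamma$;
- emptiness is decidable for automata over $\Gamma$.

For instance, the procedure always terminates if $\Gamma$ consists of $y\le3x$, or of $y\ge2x$. Emptiness is undecidable if both are allowed. It is also undecidable for the single inequality $3y\ge x_1+x_2$.

The result concerns termination. We give no complexity bound and report no implementation.

**Related Work.** Iosif and Xu later extended their method to automata with internal variables and quantifiers [2], again obtaining a semi-algorithm. With unrestricted control, decidability over the integers is known for order comparisons [5], for these together with periodicity constraints [9], and for gap-order constraints $y\ge x+c$ with $c\ge0$ [6, 7, 8]. To our knowledge, it was not known for gap-order constraints extended by inequalities of slope other than one.

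General termination criteria include finite summary [10] and finite memory [11]; see also [12]. These rely on a finite abstraction that preserves the feasible sequences of transitions. Tame automata need not have one (Section III). Other decidable classes restrict the shape of the rules, and lie outside a classification by inequalities. An example is vector addition systems, for which Leroux proved that Presburger invariants exist [15].

Making refinement complete by drawing interpolants from growing finite languages is an idea of Jhala and McMillan [4], and Theorem 2 only adapts it to ADA. Our contributions are the existence of the invariants and the matching undecidability results. The first uses Simon's factorization forests [13], which were applied to size-change constraints in [14]. The second borrows the simulation of counters by rapidly growing lengths [17] and the encoding of strings by fractions used for probabilistic automata [18].

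## II. Preliminaries

Formulae are those of Presburger arithmetic over $\mathbb Z$, with additional boolean variables. This theory is decidable, and quantifiers can be eliminated effectively in favour of atoms $\sum a_ix_i\ge c$ and $\sum a_ix_i\equiv c\pmod m$, where the $x_i$ are distinct. The *rank* of a quantifier-free formula is the largest absolute value of an integer in it. Over a fixed finite set of variables there are, up to equivalence, finitely many formulae of each rank, and they can be listed.

The *basic literals* are $x\le y$, $x\le c$, $x\equiv c\pmod m$ and their negations. A *template* is a linear inequality in at least two variables, scaled to have nonzero integer coefficients with greatest common divisor one and an integer constant. An *instance* replaces its variables by variables, not necessarily distinct. We name five kinds of templates:

| Kind | Equivalent form | Condition |
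|---|---|---|
| gap | $y\ge x+c$ | $c\in\mathbb N$ |
| discount | $y\ge\lambda x+c$ | $\lambda,c\in\mathbb Q$, $0<\lambda<1$ |
| growth | $y\ge\lambda x+c$ | $\lambda,c\in\mathbb Q$, $\lambda>1$ |
| packing | $\sum a_ix_i\le c$ | all $a_i>0$ |
| covering | $\sum a_ix_i\ge c$ | all $a_i>0$ |

A finite or infinite set $\Gamma$ of templates is **tame** if its members other than gap templates satisfy one of the following:

- **(T1)** each is a discount or a packing template;
- **(T2)** each is a growth or a covering template;
- **(T3)** for some $\kappa\in\mathbb Z$, each is $x+y\ge c$ with $c\ge\kappa$, or $x+y\le c$ with $c\le\kappa$.

*Mirroring* is the substitution $x\mapsto-x$ in all variables. It preserves basic literals and gap templates. It exchanges discount with growth, and packing with covering.

## III. Alternating Data Automata

Let $\Sigma$ be a finite set of events. An ADA is a tuple $\mathcal A=\langle\mathbf x,Q,\iota,F,\Delta\rangle$, where:

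- $\mathbf x$ is a finite set of integer variables;
- $Q$ is a finite set of boolean variables, the states, and $F\subseteq Q$;
- $\iota$ is a positive boolean formula over $Q$;
- each rule $\Delta(q,a)$, for $q\in Q$ and $a\in\Sigma$, is a quantifier-free formula over $Q\cup\overline{\mathbf x}\cup\mathbf x$ in which states occur positively.

A bar denotes the previous value. Existentially quantified variables in a rule can be added to $\mathbf x$ without affecting emptiness. We call $\mathcal A$ a *$\Gamma$-automaton* if its rules are built with $\wedge$ and $\vee$ from $\top$, $\bot$, states, basic literals and instances of templates in $\Gamma$.

A *configuration* is a valuation of $Q\cup\mathbf x$. Put
$$\theta_a\equiv\bigwedge_{q\in Q}(\overline q\to\Delta(q,a)),\qquad \mathsf{Fin}\equiv\bigwedge_{q\notin F}\neg q .$$
An *accepting run* on $u=a_1\dots a_n$ is a sequence of configurations $c_0,\dots,c_n$ such that $c_0\models\iota$, each pair $(c_{i-1},c_i)$ satisfies $\theta_{a_i}$, and $c_n\models\mathsf{Fin}$. We write $\Theta(u)$ for the formula stating these conditions.

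Such a run accepts the data word $(a_1,\nu_1)\dots(a_n,\nu_n)$, where $\nu_i$ is the restriction of $c_i$ to $\mathbf x$. The accepted words form $L(\mathcal A)$. Since states occur positively, this agrees with the definition by repeated substitution in [1].

*Example.* Let $\iota\equiv q_0$ and $F=\{q_2\}$. Take the rules below, all others being $\bot$:
$$\begin{aligned}
\Delta(q_0,a)&\equiv q_1\wedge x\le2,\\
\Delta(q_1,a)&\equiv q_1\wedge x\le2\overline x,\\
\Delta(q_1,b)\equiv\Delta(q_2,b)&\equiv q_2\wedge0\le x<\overline x .
\end{aligned}$$
The only template needed is a discount template. The event sequences of accepted words are $a^nb^m$ with $n\ge1$ and $1\le m\le2^n$. This set is not regular, so no finite-state abstraction preserves it. □

## IV. Invariants for Tame Automata

An *inductive invariant* of $\mathcal A$ is a set of configurations that contains those satisfying $\iota$, is closed under each $\theta_a$, and contains none satisfying $\mathsf{Fin}$. Its existence implies $L(\mathcal A)=\emptyset$. It is *definable* if some formula defines it.

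**Theorem 1.** *If $\Gamma$ is tame, every $\Gamma$-automaton with empty language has a definable inductive invariant.*

The proof uses a simpler model. A *discount system* has a finite set $\mathbf y$ of counters ranging over $\mathbb N$, and a finite graph of locations, some initial and some final. Each transition carries a conjunction of constraints of the following forms, where $u,v\in\overline{\mathbf y}\cup\mathbf y$:

- *gap:* $v\ge u+c$, with $c\in\mathbb N$;
- *discount:* $v\ge\lambda u+c$, with $\lambda,c\in\mathbb Q$ and $0\le\lambda<1$;
- *bound:* $v\le c$.

An accepting run leads from an initial location, with arbitrary counter values, to a final location. Inductive invariants are defined as for ADA.

**Lemma 1.** *Let $\Gamma$ be tame and let $\mathcal A$ be a $\Gamma$-automaton with empty language. There is a discount system $\mathcal S$ without accepting runs such that, if $\mathcal S$ has a definable inductive invariant, so does $\mathcal A$.*

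Discount systems have a useful asymmetry. Forcing a counter up to $V$ from bounded values takes a number of steps linear in $V$, but logarithmically many discounts erase the influence of such a value. The next lemma turns this into a bound on runs.

**Lemma 2.** *Let $z$ be a counter of a discount system $\mathcal S$. There is a constant $e$ such that the following holds for all sufficiently large $X$. If $\mathcal S$ has an accepting run that starts with $z\ge X$, it has such a run of length at most $2^{(\log\log X)^e}$.*

This bound is $o(X)$. As a result, forgetting everything about values above $X$, except their order, does not make an empty system nonempty.

**Lemma 3.** *A discount system without accepting runs has an inductive invariant given, at each location, by a boolean combination of atoms $y\le y'$ and $y\le c$.*

Theorem 1 follows from Lemmas 1 and 3. The remaining proofs are in the appendix.

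## V. Checking ADA Emptiness with IMPACT

An *interpolant* for $u=a_1\dots a_n$ is a sequence $I_0,\dots,I_n$ of quantifier-free formulae over $Q\cup\mathbf x$ such that
$$\iota\models I_0,\qquad I_{i-1}(\overline Q,\overline{\mathbf x})\wedge\theta_{a_i}\models I_i,\qquad I_n\models\neg\mathsf{Fin}.$$
Its rank is the largest rank of its members. If $\Theta(u)$ is unsatisfiable, the strongest postconditions give an interpolant. Hence one of least rank can be computed by trying the ranks in increasing order.

The algorithm keeps a prefix-closed set $N\subseteq\Sigma^*$ of nodes, each with a formula $\Lambda(u)$ as label. Let $\prec$ order $\Sigma^*$ first by length and then lexicographically. By induction on $\prec$, a node $u$ is *active* if its proper prefixes are active and no active $v\prec u$ satisfies $\Lambda(u)\models\Lambda(v)$.

The *frontier* is $\{\varepsilon\}$ if $N=\emptyset$. Otherwise it is the set of words $ua\notin N$ with $u$ active and $a\in\Sigma$. Activity and the frontier are recomputed in each iteration.

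**Algorithm 1** (IMPACT with interpolants of least rank).

1. Set $N\leftarrow\emptyset$.
2. If the frontier is empty, return $\mathtt{true}$.
3. Let $u=a_1\dots a_n$ be the $\prec$-least word of the frontier.
4. If $\Theta(u)$ has a model, return the data word it describes.
5. Add $u$ to $N$ with label $\top$.
6. Choose any interpolant $I_0,\dots,I_n$ of least rank for $u$.
7. Conjoin each $I_i$ to $\Lambda(a_1\dots a_i)$, and go to step 2.

**Theorem 2.** *Let $\mathcal A$ be an ADA over linear integer arithmetic. If $L(\mathcal A)\ne\emptyset$, Algorithm 1 terminates with a shortest word of $L(\mathcal A)$. It terminates with $\mathtt{true}$ if and only if $\mathcal A$ has a definable inductive invariant.*

## VI. The Limits of Termination

We now show that no further set of templates can be handled. A relation is *expressible* if it is defined from basic literals and instances of $\Gamma$ using $\wedge$, $\vee$ and $\exists$.

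Let $f:\mathbb Z^r\to\mathbb Z$ be nondecreasing in each argument. It is a *debt function* if $y\ge f(\mathbf x)$ is expressible, and a *credit function* if $y\le f(\mathbf x)$ is. Both classes contain the constants and the identity, and are closed under composition. Moreover, $x+1$ is a debt function and $x-1$ is a credit function.

A *$\Gamma$-program* is a finite nondeterministic flowchart with an exit. Its integer registers start at zero and are divided into debts and credits. An instruction does one of the following:

- it assigns to a debt the value of a debt function of debts;
- it assigns to a credit the value of a credit function of credits;
- it blocks unless a *test* holds. A test is an expressible condition that remains true when debts decrease or credits increase.

Assignments in these programs are exact.

**Lemma 4.** *Reachability of the exit of a $\Gamma$-program reduces to nonemptiness of a $\Gamma$-automaton.*

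A *scale* consists of unary functions $f,g$, each a debt or credit function, integers $a,b$ and $C\ge2$, and a test $T$ on two registers of the corresponding kinds. We require, for all $m,n\ge1$,
$$m\le n\ \Longrightarrow\ T(f^m(a),g^n(b))\ \Longrightarrow\ m\le Cn .$$
Thus a scale compares two counts up to a constant factor.

**Lemma 5.** *If $\Gamma$ has a scale, emptiness of $\Gamma$-automata is undecidable.*

The second source of undecidability is addition, however strongly it is discounted.

**Lemma 6.** *Suppose that $y\ge\lambda_1x_1+\lambda_2x_2+c$ is expressible, where $\lambda_1,\lambda_2,c$ are rational, $0<\lambda_1<1$ and $\lambda_2>0$. Then emptiness of $\Gamma$-automata is undecidable.*

Up to mirroring, these two lemmas cover every set that is not tame. This gives the main result.

**Theorem 3.** *For every set $\Gamma$ of templates, the following are equivalent:*

1. *$\Gamma$ is tame;*
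2. *every $\Gamma$-automaton with empty language has a definable inductive invariant;*
3. *Algorithm 1 terminates, with the correct answer, on every $\Gamma$-automaton;*
4. *some algorithm decides emptiness on all $\Gamma$-automata.*

## Appendix

### A. Proof of Lemma 1

By mirroring, assume (T1) or (T3). Treat $x\le y$ and $x<y$ as gap atoms. Let $m\ge1$ be a common multiple of the moduli in $\mathcal A$.

*Weakening the rules in case (T1).* Choose a positive integer $K$ greater than $|c|$ for each atom $x\le c$, and greater than $|c|/(1-\lambda)$ for each discount atom. Call a value *low* if it is below $-K$. Change the rules as follows:

- when $x$ is low, a discount atom $y\ge\lambda x+c$ means $y>x$;
- a packing atom is true when one of its variables is low.

Both changes weaken the atom, because $\lambda x+c>x$ for low $x$. Hence an inductive invariant of the new automaton is one of $\mathcal A$.

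The new automaton is still empty. Suppose it had an accepting run. Go through the low values of the run in decreasing order. Replace each, wherever it occurs, by a smaller integer with the same residue modulo $m$.

If each replacement is sufficiently negative, basic literals are preserved and true gap atoms remain true. Moreover, an atom made true by one of the two new clauses becomes true in its original meaning. Any other true discount or packing atom involves no low value, since $x\ge-K$ implies $\lambda x+c>-K$. We would obtain an accepting run of $\mathcal A$. From now on, $\mathcal A$ denotes the new automaton.

*Passing to natural numbers.* Put $(o^+,o^-)=(-K,-K-1)$ in case (T1), and $(o^+,o^-)=(\lceil\kappa/2\rceil,\lfloor\kappa/2\rfloor)$ in case (T3). Every integer has the form
$$o^++r+mn\quad\text{or}\quad o^--r-mn,\qquad 0\le r<m,\ n\in\mathbb N .$$
A location of $\mathcal S$ stores the valuation of $Q$, and the sign and the number $r$ for each variable. The numbers $n$ are the counters. The formulae $\iota$ and $\mathsf{Fin}$ determine the initial and final locations.

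Once two locations are fixed, residue tests are decided and each inequality becomes a linear inequality in the counters. If its coefficients have one sign, its solution set over $\mathbb N$ is finite or upward closed. It is then a finite disjunction of conjunctions of upper and lower bounds. A lower bound is a discount constraint with $\lambda=0$.

Coefficients of opposite signs arise in three ways only:

- from a discount atom whose variables both have sign $+$;
- from a gap atom whose variables have the same sign;
- from a sum in (T3) whose variables have opposite signs.

The first gives a discount constraint. The other two give $m(n-n')\ge c+r'-r$ with $c\ge0$; for the last, this uses $o^++o^-=\kappa$. The right side exceeds $-m$, so this is a gap constraint.

Take as transitions the disjuncts of a disjunctive normal form of each $\theta_a$. Decoding is a definable surjection from configurations of $\mathcal S$ to those of $\mathcal A$. The steps, initial configurations and final configurations of $\mathcal S$ are exactly the preimages of those of $\mathcal A$. So $\mathcal S$ has no accepting run, and decoding maps its definable inductive invariants to such invariants of $\mathcal A$. □

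### B. Proof of Lemma 2

Let $\mathcal S$ have $k$ counters. Let $\gamma\in(0,1)$ bound the slopes of its discount constraints, and let $\sigma$ be a common denominator of these slopes. Let $\Pi_d$ consist of $0$ and all products of at most $d$ of them, including $1$. Then $|\Pi_d|$ is bounded by a polynomial in $d$. All implicit constants below depend only on $\mathcal S$.

A sequence of transitions defines a graph whose nodes are pairs of a time and a counter. Each gap or discount constraint $v\ge\lambda u+c$ contributes an edge $u\to v$, with the nondecreasing function $f(n)=\lceil\lambda n+c\rceil$ on $\mathbb Z$. A *solution* is a map $s$ from nodes to $\mathbb N$ with $s(v)\ge f(s(u))$ on every edge. The runs along a path of $\mathcal S$ are the solutions that also respect its bounds.

For a walk $\pi$, let $f_\pi$ be the composition of its functions and $\lambda_\pi$ the product of its slopes. Its *depth* is its number of discount edges. It is *reduced* if no stretch of consecutive gap edges visits a node twice.

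**Proposition 1.** *There is a positive integer $c_0$ such that:*

- *(a) If a reduced walk $\pi$ uses edges of only $p\ge1$ consecutive transitions, then $|f_\pi(n)-\lambda_\pi n|\le c_0p$ for all $n$.*
- *(b) If $\pi$ has depth at most $d$, then $f_\pi(n)-\lambda_\pi n$ depends only on $n\bmod\sigma^d$.*
- *(c) Suppose that no cycle of gap edges has a positive sum of constants. For any map $b$ from nodes to $\mathbb N$, the least solution above $b$ exists. Its value at $v$ is the maximum of $f_\pi(b(u))$ over all nodes $u$ and all reduced, possibly empty, walks $\pi$ from $u$ to $v$.*

*Proof.* (a) A stretch of gap edges has fewer than $k(p+1)$ edges, so it adds $O(p)$. A discount edge adds $O(1)$ to its linear part. A contribution followed by $j$ further discount edges is multiplied by at most $\gamma^j$. Sum the geometric series.

(b) For $j\ge1$, a discount edge turns a shift of its argument by $t\sigma^j$ into a shift of its value by $\lambda t\sigma^j$. The latter is a multiple of $\sigma^{j-1}$. Gap edges preserve shifts.

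(c) Removing a cycle of gap edges does not change $f_\pi$. So the maximum is the same over all walks, and it is finite by (a). It defines a solution, and every solution above $b$ dominates it. □

Take a shortest accepting path that carries a run starting with $z\ge X$. Let $\ell\ge1$ be its length; if $\ell=0$ there is nothing to prove. Let $b$ be $X$ at the initial node of $z$ and $0$ elsewhere. The least solution $s$ above $b$ is a run, and $s\le V:=X+c_0\ell$.

Every walk $\rho$ from $u$ to $v$ satisfies $f_\rho(s(u))\le s(v)$. Call a reduced walk *tight* if it attains the maximum in (c). For suffixes of tight walks this inequality is an equality, by monotonicity.

Call a quantity *small* if it is at most $2^{(\log\log V)^{O(1)}}$. A product of $(\log\log V)^{O(1)}$ factors with a common small bound is small. For $D=\lceil\log_{1/\gamma}V\rceil$, both $D$ and $|\Pi_D|$ are small. We show that $\ell$ is small. Then $\ell=o(V)$, so $V\le2X$ for large $X$, and the lemma follows.

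The *profile* of a nonempty sequence of transitions is the reachability relation along gap edges among the $2k$ nodes at its two ends. The profiles of two sequences determine that of their concatenation, so profiles form a finite semigroup.

We use Simon's theorem [13]. For a morphism from a free semigroup to a finite semigroup $M$, every word has a factorization tree of height at most $9|M|$. Its leaves are letters, and each inner node either has two children or has all its children mapped to one idempotent. By induction on this constant height, it suffices to prove the following.

**Claim.** *Suppose that a factor of the path consists of $n$ blocks with the same idempotent profile, each of length at most a small integer $L$. Then $n$ is small.*

Number the boundaries of the blocks $0,\dots,n$ and call them *cuts*. Write $(t,y)$ for the node of counter $y$ on cut $t$, and $s_t(y)$ for its value. Put $\eta=c_0L$. For a reduced walk within $p$ blocks, the error in (a) is at most $\eta p$.

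**Step 1: walks of bounded depth are local.** Cuts $0<t<t'<n$ divide the factor into three parts, each with the idempotent profile. Hence the existence of a gap walk inside the factor from $(t,y)$ to $(t',y)$ does not depend on $t,t'$.

Call $y$ *rising* if there is such a walk, and *falling* if there is one from $(t',y)$ to $(t,y)$. Use the same words for its nodes on the cuts $1,\dots,n-1$. Along these cuts, rising counters are nondecreasing and falling counters are nonincreasing.

Given a set of *marked* nodes, the *$d$-tail* of a walk is its shortest suffix that has depth $d$ or starts at a marked node. If there is no such suffix, it is the whole walk. Put $R_d=k(d+1)$, and let $R_d<t<n-R_d$.

(∗) *If the rising and falling nodes are marked, the $d$-tail of a walk ending on cut $t$ uses only edges between cuts $t-R_d$ and $t+R_d$. For a walk using only edges after cut $t$, it suffices to mark the falling nodes. For one using only edges before cut $t$, it suffices to mark the rising nodes.*

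Otherwise, consider the last visit of the tail to either of the two cuts, say to $t+R_d$. From there it remains inside the factor and reaches the cuts $t+R_d,\dots,t$ in this order. Among these $k(d+1)+1$ first visits, some $k+1$ lie on one stretch of gap edges. Two of them have the same counter, which is therefore falling. The later of the two starts a shorter suffix at a marked node, a contradiction. The other side is symmetric.

**Step 2: making all counters monotone.** Let $R_D<t<n-R_D$, and mark the rising and falling nodes. For a counter $y$, take the $D$-tail $\rho$ of a tight walk to $(t,y)$, and let $u$ be its first node. By (∗), it lies within $2R_D$ blocks and avoids time zero.

If $\rho$ has depth $D$, then $\lambda_\rho s(u)\le1$. If it is the whole walk, then $s_t(y)=f_\rho(0)$. Otherwise $u$ is marked. In every case, (a) gives
$$s_t(y)=\lfloor\lambda\,s_{t+r}(y')\rfloor+o,$$
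where $\lambda\in\Pi_D$, $|r|\le R_D$ and $|o|\le2\eta R_D+1$, and $y'$ is rising or falling unless $\lambda=0$.

The *colour* of $t$ consists of its location and one such tuple $(\lambda,r,y',o)$ for each $y$. The number of colours has a small bound $\chi$. On the cuts of one colour, every function $t\mapsto s_t(y)$ is monotone.

**Step 3: separating constant and moving counters.** Put $w_0=R_D$. Step 4 defines small integers $w_0<w_1<\dots<w_{k+1}$, each from the previous one and from $\chi,\eta,D$ alone. Suppose for a contradiction that $n>3w_{k+1}$. Call $t$ *central* if $w_{k+1}<t<n-w_{k+1}$. There are $n'\ge w_{k+1}$ central cuts.

The *$y$-plateau* of a central cut is the set of central cuts with the same colour and the same value of $y$. Each central cut has an index $h\in[0,k]$ such that none of its $k$ plateaus has size in $(w_h,w_{h+1}]$. Fix a most frequent pair of a colour and an index $h$, and put $w=w_{h+1}$.

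Divide the central cuts into at most $2n'/w$ intervals of at most $w$ cuts. One interval $J$ contains at least $w/(2\chi(k+1))$ cuts with the chosen pair. By monotonicity, for each $y$ at most two $y$-plateaus of this colour with more than $w$ elements meet $J$.

So for each counter, each of these cuts is in one of two long plateaus or in a plateau of size at most $w_h$. Put $\chi'=2\chi(k+1)3^k$. We obtain a set $C\subseteq J$ of at least $w/\chi'$ cuts of one colour, on which every counter is constant or *moving*. A moving counter takes each value at most $w_h$ times on $C$.

**Step 4: choosing two similar cuts.** Put $P=(2k+1)|\Pi_D|$. Let $d$ be least with
$$\gamma^{-d}\ge24k\chi'\eta Pw_h,$$
and put $R=R_d$. Then $d\le(\log\log V)^{O(1)}$. The first requirement on $w=w_{h+1}$ is
$$w\ge4k\chi'Pw_h(2\eta R+3).\tag{1}$$

In particular, $w\ge R$. Extend $J$ by $R$ cuts on each side. The resulting interval $J^+$ spans at most $3w$ blocks and avoids cuts $0$ and $n$. Let $B$ consist of $0$ and the values of $s$ on its two end cuts.

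For a node $u$ within $J^+$, take the part of a tight walk to $u$ after its last visit to an end cut, or the whole walk if there is no such visit. By (a), $s(u)$ is within $3\eta w$ of $\lambda'b'$, for some $b'\in B$ and some product $\lambda'$ of slopes.

Let $W$ be the set of integers within distance
$$\delta=3\eta w\gamma^d+\eta R+1$$
of some $\lambda b'$, with $\lambda\in\Pi_D$ and $b'\in B$. It is a union of at most $P$ intervals. A product of more than $D$ discount slopes maps $B$ into $[0,1]$. Hence, for a reduced walk $\rho$ that starts at $u$ and uses at most $R$ consecutive blocks of $J^+$,
$$f_\rho(0)\in W,\qquad\text{and}\qquad f_\rho(s(u))\in W\ \text{ if $\rho$ has depth $d$.}\tag{2}$$

Remove from $C$ every cut at which a moving counter has a value in $W$. This removes at most $kw_hP(2\delta+1)$ cuts. By (1) and the choice of $d$, at least $w/(2\chi')$ cuts remain. The *type* of a remaining cut $t$ records:

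- for each moving counter, which of the at most $P+1$ maximal intervals of $\mathbb Z\setminus W$ contains its value;
- the residue $s_{t+r}(y')\bmod\sigma^d$, for all $y'$ and $|r|\le R$;
- the number $s_t(y)-\lambda s_{t+r}(y')$, clipped to $[-\eta R-1,\eta R]$, for all $y,y'$, all $|r|\le R$ and all $\lambda\in\Pi_d$.

The last numbers are multiples of $\sigma^{-d}$. A type thus has polynomially many entries in $d$, each with a small range. The number of types has a small bound $\tau$ that depends on $d,\eta,P$ but not on $w$.

Define $w_{h+1}$ as the least integer that satisfies (1) and exceeds $2\chi'\tau$. It is small, and two remaining cuts $i<j$ have the same type.

**Step 5: deleting the blocks between them.** Let $\mu=\min(s_i,s_j)$, componentwise. In the graph of all transitions after cut $j$, let $s'$ be the least solution that is at least $\mu$ on cut $j$. Then $s'\le s$. We show that $s'=\mu$ on that cut.

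Take a reduced walk in this graph to $(j,y)$. Evaluate it from the corresponding value of $\mu$ if it starts on cut $j$, and from $0$ otherwise. By (c), it suffices to show that the result is at most $s_i(y)$.

Mark the falling nodes, and let $\rho$ be the $d$-tail of the walk. By (∗), it lies between cuts $j$ and $j+R$. Let $u$ be its first node and $a\le s(u)$ the value with which the walk enters it. We must bound $f_\rho(a)$.

*Case 1: $\rho$ has depth $d$, or it is the whole walk and $u$ is not on cut $j$.* By (2), some $v\in W$ satisfies $f_\rho(a)\le v\le s_j(y)$. Either $s_i(y)=s_j(y)$, or both values lie in one interval of $\mathbb Z\setminus W$. In both situations $v\le s_i(y)$.

*Case 2: otherwise.* Then $u=(j+r,y')$ with $0\le r\le R$. Either $y'$ is falling, or $r=0$ and $a=\mu(y')$. In both situations $a\le s_{i+r}(y')$. By (b) and the equality of residues,
$$\begin{aligned}
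o&:=f_\rho(s_{j+r}(y'))-\lambda_\rho s_{j+r}(y')\\
&\phantom{:}=f_\rho(s_{i+r}(y'))-\lambda_\rho s_{i+r}(y').
\end{aligned}$$
By (a), $|o|\le\eta R$. Since $s$ is a solution, $o\le s_j(y)-\lambda_\rho s_{j+r}(y')$. Equality of the clipped differences gives the same inequality with $i$ in place of $j$. Therefore
$$f_\rho(a)\le f_\rho(s_{i+r}(y'))\le s_i(y).$$

The part before cut $i$ is symmetric. Take the least solution that is above $b$ and at least $\mu$ on cut $i$, mark the rising nodes, and exchange $i$ and $j$. The tails do not reach time zero, so the nonzero value of $b$ creates no further case. This solution is at most $s$ and equals $\mu$ on cut $i$.

The cuts $i$ and $j$ have the same location, so the two solutions can be joined. Both are below $s$, so they respect all bounds. The result is a shorter accepting run starting with $z\ge X$. This contradiction gives $n\le3w_{k+1}$, and proves the claim and the lemma. □

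### C. Proof of Lemma 3

Let $\mathcal S$ have no accepting run. Form $\mathcal S^+$ by adding a counter $z$, with $z=\overline z$ on all transitions. Also add every variant of a transition obtained by replacing some discount constraints $v\ge\lambda u+c$ with $v\ge\lambda z+c$.

Choose an integer $X$ larger than all constants of $\mathcal S$. Choose it also so large that Lemma 2 applies to $\mathcal S^+$ and gives a length of at most $X/c_0$, with $c_0$ as in Proposition 1.

Two configurations of $\mathcal S$ are *equivalent* if they have the same location and agree on all atoms $y\le y'$ and all atoms $y\le c$ with $0\le c<X$. Let $I$ be the least set that contains the initial configurations and is closed under steps and equivalence. It has the required form. We show that it contains no final configuration.

Otherwise there is an accepting path with one step for each transition, where each step ends in a configuration equivalent to the start of the next. Call a node of this path *high* if its value is at least $X$. Adjacent steps agree on which shared nodes are high, on the values of the others, and on the order of all shared nodes.

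Using the density of $\mathbb Q$, assign rationals to the nodes, one step at a time, so that the nodes of each step keep their order. Now give the high nodes integer values in this order. Choose them above all original values, with distinct values at least $X$ apart. Keep the original values of the other nodes, and set $z=X$.

Gap constraints and bounds still hold. So do discount constraints whose source is not high. If the source is high, the target was at least $\lambda X+c$ and has not decreased, so the variant with $z$ holds. This is an accepting run of $\mathcal S^+$.

By Lemma 2, $\mathcal S^+$ has an accepting run $s$ with $z\ge X$ and length $\ell\le X/c_0$. Consider the underlying path of $\mathcal S$. Its gap edges are satisfied by $s$, so Proposition 1 gives it a least solution $s^*$, with $s^*\le c_0\ell\le X$.

We show by induction that every walk evaluated from $0$ stays below $s$. Suppose it reaches the source $u$ of an edge with value $a\le s(u)$. Also $a\le s^*(u)\le X$, which is at most the value of $z$. Whichever variant of the constraint $s$ satisfies, the next value is at most the value of $s$ at the target.

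Hence $s^*\le s$, so $s^*$ respects the bounds. It is an accepting run of $\mathcal S$, a contradiction. □

### D. Proof of Theorem 2

After each iteration, we have $\iota\models\Lambda(\varepsilon)$, and $\Lambda(u)\models\neg\mathsf{Fin}$ for all $u\in N$. For all $ua\in N$, we also have
$$\Lambda(u)(\overline Q,\overline{\mathbf x})\wedge\theta_a\models\Lambda(ua).$$
These properties hold because step 7 conjoins an interpolant along a whole branch. The root is active. If $u$ is active and $ua\in N$, then $\Lambda(ua)$ entails the label of an active node of length at most $|u|+1$.

Let $c_0,\dots,c_n$ be a shortest accepting run, on $a_1\dots a_n$. Suppose $c_t$ satisfies the label of an active node $u$ with $|u|\le t$, as it does for $t=0$. Then $t<n$. Either $ua_{t+1}$ is in the frontier, or the same property holds for $t+1$.

Thus the frontier always contains a word of length at most $n$. Each completed iteration adds a new such word to $N$. The algorithm therefore stops at step 4, with an accepted word of length at most $n$.

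If the algorithm returns $\mathtt{true}$, the disjunction of the active labels is an inductive invariant, by the properties above.

Conversely, let a formula $I$ of rank $r$ define an inductive invariant. Then $I,\dots,I$ is an interpolant for every word, so all labels have rank at most $r$. Distinct active nodes have inequivalent labels, so their number is bounded throughout the execution. They form a prefix-closed set, so frontier words have bounded length. The algorithm terminates, and it cannot do so at step 4. □

### E. Proof of Lemma 4

Use one state for each location of the flowchart, with only the exit final. Add an initial step that sets the registers to zero. Write each assignment to a debt with $\ge$, and each assignment to a credit with $\le$. Keep the other registers equal to their previous values, and keep the tests. Additional variables hold the existential witnesses, and disjunctions represent choices.

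An execution reaching the exit gives an accepting run. Conversely, an accepting run yields a path to the exit. By induction along this path, the debts of the run are at least those of the exact execution, and its credits are at most those of the exact execution. So the exact execution passes every test. □

### F. Proof of Lemma 5

A *gauge with count $n$* is a pair of registers holding $(f^n(a),g^n(b))$. Programs can reset, increment and copy gauges. For gauges with positive counts, let $r\approx r'$ apply $T$ in both directions. It succeeds when the counts are equal, and only when their ratio lies in $[1/C,C]$.

The following routine *squares* a gauge $r$, using gauges $p,i,j$. A loop may always be repeated, but can be left only through its test.

```
reset p; reset i
repeat
    increment i; reset j
    repeat increment j; increment p until j ≈ r
until i ≈ r
copy p to r
```

From count $n\ge1$, the routine can produce $n^2$. Every possible result lies in $[n^2/C^2,C^2n^2]$.

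A gauge has *level $h$* if it was initialized with count $C^6$ and then squared $h$ times. By induction, its count lies in
$$\big[\,C^{4\cdot2^h+2},\ C^{8\cdot2^h-2}\,\big].$$
Consecutive intervals are separated by a factor $C^4$. So $r\approx r'$ implies equal levels. Conversely, equal levels pass the test if all squarings were exact.

Represent a counter by the difference between the levels of two gauges. Increment it by squaring the first, and decrement it by squaring the second. Test it for zero with $\approx$. To test that it is positive, square a copy of the second gauge at least once and compare it with the first.

Every successful test is correct, and an execution with exact squarings can pass every correct test. This simulates two-counter machines, whose halting problem is undecidable [16]. Apply Lemma 4. □

### G. Proof of Lemma 6

We first store words of bounded length in registers, using three parameters. We then let a Turing machine use this storage to compute the parameters for the next length.

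*Storing words.* The function $\varphi(x_1,x_2)=\lceil\lambda_1x_1+\lambda_2x_2+c\rceil$ is a debt function. Apply $\varphi(\cdot,0)$ to its result sufficiently often. This gives a debt function
$$p(x_1,x_2)=\lambda x_1+\mu x_2+O(1),$$
with rational $0<\lambda\le1/3$ and $\mu>0$. Another debt function is
$$\mathrm{sum}(x_1,x_2)=p(p(0,x_1),p(x_2,0))=\lambda\mu(x_1+x_2)+O(1).$$

For an integer $z\ge0$, put $z^*=\lceil\mu z/(1-\lambda)\rceil$. For a bit string $u$ and a bit $b$, define
$$\begin{aligned}
\langle\varepsilon\rangle&=0,&\langle ub\rangle&=\lambda\langle u\rangle+b,\\
A(\varepsilon)&=0,&A(ub)&=p(A(u),bz),\\
B(\varepsilon)&=z^*,&B(ub)&=p(B(u),(1-b)z).
\end{aligned}$$
Given debts $z$ and $z^*$, a program computes the *code* $(A(u),B(u))$ while reading $u$. Errors decay geometrically. So, uniformly in $u$ and $z$,
$$A(u)=\mu z\langle u\rangle+O(1),\qquad B(u)=\mu z\Big(\frac1{1-\lambda}-\langle u\rangle\Big)+O(1).$$
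Hence there is an integer $E$, depending only on $\varphi$, such that
$$\Big|\mathrm{sum}(A(u),B(v))-\lambda\mu^2z\Big(\frac1{1-\lambda}+\langle u\rangle-\langle v\rangle\Big)\Big|\le E .$$

The *parameters of precision $n$* are the debts $z_n,z_n^*$ and the credit $t_n$, where
$$z_n=\Big\lceil\frac{4E+3}{\mu^2\lambda^n}\Big\rceil,\qquad t_n=\Big\lceil\frac{\lambda\mu^2z_n}{1-\lambda}\Big\rceil+E .$$
With $z=z_n$, compare two codes by the test
$$\mathrm{sum}(A(u),B(v))\le t_n\ \wedge\ \mathrm{sum}(A(v),B(u))\le t_n .$$
It succeeds if $u=v$. If it succeeds, then
$$|\langle u\rangle-\langle v\rangle|\le\frac{2E+1}{\lambda\mu^2z_n}<\frac{\lambda^{n-1}}2 .$$

Pad both strings on the left with zeros. A difference in their last $n$ positions would give $|\langle u\rangle-\langle v\rangle|\ge\lambda^{n-1}(1-\frac{\lambda}{1-\lambda})\ge\lambda^{n-1}/2$. So they agree on these positions.

Encode a word over any finite alphabet by one bit string per letter, marking the positions of that letter. If $|u|<n$, the codes of a word $v$ pass all comparisons with those of $u$ exactly when $v=u$. In particular, $v$ cannot be longer than $u$, because all its strings must be zero at position $|u|+1$ from the right. The parameters do not depend on the alphabet.

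*Loading parameters.* A debt can be loaded with $z_n$ or $z_n^*$ by a reset followed by increments. The function $g(y)=\lfloor(y-c)/\lambda_1\rfloor$ is a credit function. Its iterates from a sufficiently large constant grow geometrically. So a credit can be loaded with $t_n$ by starting from that constant, applying $g$ until the value is at least $t_n$, and decrementing.

All numbers involved have $O(n)$ bits. A deterministic Turing machine can therefore emit these commands, one at a time, in space $O(n)$.

*The reduction.* Given a Turing machine $M$, build a deterministic one-tape machine $M'$ that works in rounds $n=2,3,\dots$. In round $n$, it simulates $n$ steps of $M$ on the empty input, and halts if $M$ does. Otherwise it emits the commands that load the parameters of precision $n+1$ into spare registers. It then appends one tape cell and begins the next round.

Each round needs $O(n)$ bits. With a sufficiently large alphabet, the configurations of round $n$ are therefore words of length $n-1$.

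During round $n$, a $\Gamma$-program holds the parameters of precision $n$ and the codes of the current configuration of $M'$. Initially these are constants. To simulate a step, it guesses a word letter by letter and computes its codes. Its finite control simultaneously produces the successor configuration, whose codes are computed as well. The program then compares the guessed word with the stored one, executes any command emitted in this step, and stores the successor.

In the last step of a round, the successor is encoded with the spare parameters, which then become current.

By induction on the steps, the parameters are correct and only the correct guess passes the comparison. The program exits when $M'$ halts, which happens exactly when $M$ halts. Apply Lemma 4. □

### H. Proof of Theorem 3

Theorems 1 and 2 give $(1)\Rightarrow(2)\Rightarrow(3)$, and $(3)\Rightarrow(4)$ is immediate. It remains to prove undecidability when $\Gamma$ is not tame. Mirroring does not affect decidability.

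Call a function *expanding* if $|f(x)-\alpha x|\le e$ for all $x$, with constants $\alpha>1$ and $e$. Then
$$|f^n(a)-\alpha^na|\le e\alpha^n/(\alpha-1).$$
So for a fixed $a$ of large absolute value, $f^n(a)$ has the sign of $a$ and magnitude within constant factors of $\alpha^n$. A discount template gives the expanding credit function $\lfloor(y-c)/\lambda\rfloor$. A growth template gives the expanding debt function $\lceil\lambda x+c\rceil$.

A scale exists, and Lemma 5 applies, in each of three situations.

- **(i)** *The function $x+c$ is a credit function for some integer $c\ge1$.* Take $f(x)=x+1$, $g(x)=x+c$, $a=b=0$ and the test $\le$.
- **(ii)** *There are an expanding debt function $f$ and an expanding credit function.* Let $g$ be a high iterate of the latter. Take $a,b$ large and positive, and the test $\le$.
- **(iii)** *There is an expanding credit function $f$, and a covering inequality in two variables is expressible.* Let $g$ be a high iterate of $f$. Take $a$ large and negative, and $b$ large and positive. Use the covering inequality as a test on two credits.

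In (ii) and (iii), the test compares two quantities that grow exponentially, one in $m$ and one in $n$. A sufficiently high iterate makes it true for all $1\le m\le n$. Taking logarithms shows that it implies $m\le Cn$ for a constant $C$.

Suppose first that some template has at least three variables and coefficients of both signs. Mirror if necessary, and fix all but three suitable variables to zero. We obtain an expressible inequality $y\ge\lambda_1x_1+\lambda_2x_2+c$ with $\lambda_1,\lambda_2>0$.

- If $\lambda_1<1$, apply Lemma 6.
- If $\lambda_1=1$, fixing $x_2$ to a sufficiently negative constant gives (i).
- If $\lambda_1>1$, setting $x_2=0$ gives an expanding debt function, and setting $y=0$ gives a packing inequality. This is the mirror image of (iii).

A template $y\ge x+c$ with $c<0$ also gives (i). We may now assume that every template is of one of the five named kinds. Since (T1) fails, there is a growth or covering template. Since (T2) fails, there is a discount or packing template. Any packing or covering template gives one in two variables by identifying variables.

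Growth with discount gives (ii). Covering with discount gives (iii). Growth with packing gives the mirror image of (iii). The remaining case is that $\Gamma$ contains both covering and packing templates, and otherwise only gap templates.

A covering and a packing template give expressible inequalities
$$a_1x+a_2z\ge c,\qquad b_1y+b_2z\le c',$$
where we arrange that $a_1\ge a_2>0$ and $b_2\ge b_1>0$. Eliminating $z$ shows that
$$g(x)=\Big\lfloor\frac{c'-b_2\lceil(c-a_1x)/a_2\rceil}{b_1}\Big\rfloor=\frac{a_1b_2}{a_2b_1}\,x+O(1)$$
is a credit function.

Suppose some covering or packing template has a left side other than $x+y$. Then it yields two unequal coefficients; if it has three or more variables, identify all but one of least coefficient. Using this template makes $g$ expanding, and (iii) applies.

Otherwise all these left sides are $x+y$. Since (T3) fails, we can choose the two templates with $c<c'$. Then $g(x)=x+c'-c$, and (i) applies. □
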